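# Input Dimension Thresholds for the Bias-Corrected GPLVM under Heterogeneous Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing entries bias the Gram matrix, and one remedy is to fit the Gaussian process latent variable model (GPLVM) to a bias-corrected version. The corrected matrix can be indefinite, so we ask how many features $D$ are needed, for $N$ points, before the fitting objective is bounded below. We consider Gaussian data with a fixed noise level, a fixed latent dimension, and entries missing independently of the values with probabilities bounded away from 0 and 1. For infinitely smooth kernels such as the squared exponential, the required $D$ has order $N$ when the observation probabilities factorise over points and features, and order $N^2$ in the worst case. For half-integer Matérn kernels, order $\log^3N$ suffices for all such probabilities, and the fit satisfies a Kullback–Leibler oracle inequality. This follows from a bound on Matérn precision matrices that holds for every point configuration.

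## 1 Introduction

GPLVM [Lawrence, 2005] embeds $N$ points by matching a kernel matrix to their Gram matrix. For data with heterogeneous missingness, Ling et al. [2021] construct an unbiased Gram matrix $\tilde G$, prove that it is entrywise consistent as the input dimension $D$ grows, and substitute it into the GPLVM objective. They notice that $\tilde G$ can produce negative squared distances, and work around this for tSNE and UMAP. For GPLVM the same defect raises a question that, to our knowledge, has not been asked: *when is the bias-corrected objective bounded below?*

Earlier work controls the estimation error of such corrected matrices [Lounici, 2014, Park et al., 2021]. Jurczak and Rohde [2017] find the threshold for positive definiteness in the case of white noise with homogeneous missingness. An indefinite input is known to make penalised precision estimation potentially unbounded [Loh and Wainwright, 2015, Fan et al., 2019]. That argument moves the precision matrix along an arbitrary negative eigenvector, a freedom which the structured covariances of GPLVM need not have. Karvonen and Oates [2023] study a different kind of ill-posedness, for lengthscale estimation with known inputs.

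On the positive side, Matérn precision matrices are nearly sparse on evenly scattered sites [Schäfer et al., 2021]. When such sites are known, the precision can be estimated from polylogarithmically many samples [Chen and Sanz-Alonso, 2024]. GPLVM optimises over the sites, however, and may cluster them arbitrarily. Mesh-independent decay bounds are classical for univariate splines [Demko, 1977], but we need a bound in any dimension and with any noise variance.

We make three contributions. First, we show that an infinitely smooth kernel can exploit a sufficiently negative subspace of only logarithmic dimension, even with one latent dimension (sec. 2.1). Secondly, we derive the resulting thresholds under homogeneous (sec. 2.2) and heterogeneous missingness (sec. 2.3). Thirdly, we bound Matérn precision matrices with no assumption on the sites, and deduce that polylogarithmically many features suffice (sec. 2.4).

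The table summarises the thresholds under assumption (A) below. Each entry holds with probability tending to one as $N,D\to\infty$.

| Kernel | Observation probabilities | Unbounded when | Bounded when |
|---|---|---|---|
| smooth | product form | $D\le N-C\log N$ | $D\ge CN$ |
| smooth | general | $D=o(N^2)$, in a three-batch design | $D/N^2\to\infty$ |
| half-integer Matérn | general | $D\le c\log N$, for product form | $D\ge C\log^3N$ |

All proofs are in the supplementary material.

## 2 Boundedness of the bias-corrected objective

We begin with deterministic criteria and apply them to increasingly general missingness. We then turn to kernels of finite smoothness.

### 2.1 For an arbitrary input matrix

Let $N\ge2$. Fix a latent dimension $d\ge1$ and a positive definite radial kernel $\kappa$ on $\mathbb R^d$. The GPLVM covariances form the cone
$$\mathcal K=\{a\,[\kappa(|x_i-x_j|)]_{i,j\le N}+bI:\ a,b>0,\ x_i\in\mathbb R^d\},$$
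where lengthscales are absorbed into the $x_i$. Given a symmetric matrix $S$, GPLVM minimises
$$\mathcal L_S(K)=\log|K|+\operatorname{tr}(K^{-1}S),\qquad K\in\mathcal K.$$
We call $\mathcal L_S$ *bounded* if its infimum is finite.

If $S\succ0$, then $\mathcal L_S\ge\log|S|+N$. This covers complete Gaussian data with $D\ge N$. If instead $\operatorname{tr}(K^{-1}S)<0$ for some $K\in\mathcal K$, then $\mathcal L_S(tK)\to-\infty$ as $t\downarrow0$.

We call $\kappa$ *smooth* if $t\mapsto\kappa(|t|)$ is infinitely differentiable on $\mathbb R$ and has a spectral density. The squared exponential and rational quadratic kernels are smooth. We call a vector *paired* if its non-zero entries can be matched into pairs $(\alpha,-\alpha)$.

**Proposition 1.** *If $\kappa$ is smooth and $v^TSv<0$ for some paired $v$, then $\mathcal L_S$ is unbounded.*

A small generic subspace contains no non-zero paired vector. Nevertheless, a suitable vector in it can be rounded to a paired one at little cost.

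**Proposition 2.** *Let $w_1,\dots,w_N>0$ satisfy $S_{ii}+S_{jj}-2S_{ij}\le w_i+w_j$ for $i\ne j$. For $\delta>0$, put*
$$R=\frac{\sum_iw_i}{\min_iw_i},\qquad L=\left\lceil\frac{\log(1+\sqrt R)}{\log(1+\delta)}\right\rceil .$$
*If $v^TSv<-\delta^2\sum_iw_iv_i^2$ for all non-zero $v$ in a subspace of dimension greater than $L$, then $\xi^TS\xi<0$ for some paired $\xi$.*

### 2.2 For data with homogeneous missingness

Let the columns $\tilde y_{:,1},\dots,\tilde y_{:,D}$ be independent $\mathcal N(0,K_0)$ vectors. We observe $y_{is}=h_{is}\tilde y_{is}$, where the $h_{is}\sim\mathrm{Bernoulli}(p_{is})$ are independent of one another and of the values. With $G=YY^T$, the unbiased estimator of Ling et al. [2021] is
$$\tilde G_{ij}=\frac{G_{ij}}{\sum_sp_{is}p_{js}}\quad(i\neq j),\qquad \tilde G_{ii}=\frac{G_{ii}}{\sum_sp_{is}}.$$
Our probabilistic results assume, for constants $\sigma,p_0>0$, that
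$$(K_0)_{ii}=1,\qquad K_0\succeq\sigma^2I,\qquad p_0\le p_{is}\le1-p_0.\tag{A}$$
We do not require $K_0\in\mathcal K$. "With high probability" (whp) means with probability tending to one as $N,D\to\infty$.

For white noise with homogeneous missingness, the threshold can be located exactly.

**Proposition 3.** *Let $\kappa$ be smooth, $K_0=I$, $p_{is}=p\in(0,1)$ and $N/D\to\gamma\in(0,1)$. Then whp $\mathcal L_{\tilde G}$ is bounded if $\sqrt\gamma<1-\sqrt{1-p}$, and unbounded if $\sqrt\gamma>1-\sqrt{1-p}$.*

This is the positive definiteness threshold of Jurczak and Rohde [2017]. Thus a one-dimensional GPLVM, with $N+2$ parameters, breaks down at the same point as the unrestricted covariance model.

### 2.3 For data with heterogeneous missingness

Suppose first that the probabilities have *product form*, $p_{is}=c_ig_s$ with $c_i,g_s>0$. Let $y_i\in\mathbb R^D$ be the $i$-th row of $Y$, and let $Z$ have rows $z_i=y_i/(c_i|g|)$. Comparing entries gives
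$$\tilde G=ZZ^T-\operatorname{diag}(\rho_i|z_i|^2),\qquad \rho_i=1-\frac{\sum_sp_{is}^2}{\sum_sp_{is}}.\tag{1}$$
The next statement makes no distributional assumption, so it also applies to estimated probabilities.

**Corollary 1.** *Let the probabilities have product form, with $\rho=\min_i\rho_i>0$, and let no row of $Y$ vanish. Put $R=\sum_i|z_i|^2/\min_i|z_i|^2$. If*
$$N-D>\left\lceil\frac{\log(1+\sqrt R)}{\log(1+\sqrt\rho/2)}\right\rceil,\tag{2}$$
*then $\xi^T\tilde G\xi<0$ for a paired $\xi$. Hence $\mathcal L_{\tilde G}$ is unbounded for every smooth kernel.*

**Proposition 4.** *Assume (A), product form and a smooth kernel. There is $C=C(\sigma,p_0)$ such that whp $\mathcal L_{\tilde G}$ is unbounded if $D\le N-C\log N$, and bounded if $D\ge CN$.*

Without product form the requirement can be quadratic. Three batches with different missingness profiles are enough to cause this.

**Proposition 5.** *(i) Under (A), for any kernel, $\mathcal L_{\tilde G}$ is bounded with probability at least $1-3N^2/(p_0^2\sigma^4D)$.*

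*(ii) Fix $\sigma\in(0,1)$ and a positive-valued kernel $\kappa_0$ with $\kappa_0(0)=1$. Let $K_0=(1-\sigma^2)[\kappa_0(|x_i^0-x_j^0|)]+\sigma^2I$, where the $x_i^0$ are i.i.d. from any fixed distribution. Let $D$ be even. Split the indices into three fixed batches $B_{-1},B_0,B_1$ of equal size, and set*
$$p_{is}=\tfrac12+\tfrac k4(-1)^s\qquad\text{for } i\in B_k.$$
*If $\kappa$ is smooth and $D=o(N^2)$, then whp $\mathcal L_{\tilde G}$ is unbounded.*

### 2.4 Impact of the kernel smoothness

Now let $\kappa$ be a Matérn kernel with smoothness $\nu\in\{\frac12,\frac32,\frac52,\dots\}$.

**Proposition 6.** *There is $C=C(\nu,d)$ such that, for every $N\ge2$ and every $K\in\mathcal K$, the precision matrix $Q=K^{-1}$ satisfies*
$$Q\preceq C\operatorname{diag}(Q_{ii})\qquad\text{and}\qquad\sum_{i,j}|Q_{ij}|\le C\log N\cdot\operatorname{tr}Q.$$

The constant does not depend on the latent points or on $a,b$. For a smooth kernel and even $N$, by contrast, the proof of Proposition 1 shows that $\sum_{i,j}|Q_{ij}|/\operatorname{tr}Q$ comes arbitrarily close to $N$.

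Proposition 6 turns entrywise accuracy of $\tilde G$ into relative accuracy of the trace term over all of $\mathcal K$. We measure the quality of a fit by the divergence per point,
$$\mathcal R(K)=\tfrac2N\,\mathrm{KL}\big(\mathcal N(0,K_0)\,\|\,\mathcal N(0,K)\big).$$

**Proposition 7.** *Assume (A) and a half-integer Matérn kernel.*

*(i) There is $C=C(\nu,d,\sigma,p_0)$ such that the following holds with probability at least $1-1/N$ whenever $\eta:=C\sqrt{\log^3N/D}\le1/4$. The objective $\mathcal L_{\tilde G}$ is bounded, and all $\hat K,K\in\mathcal K$ with $\mathcal L_{\tilde G}(\hat K)\le\mathcal L_{\tilde G}(K)$ satisfy*
$$\mathcal R(\hat K)\le\mathcal R(K)+8\eta\,(1+\mathcal R(K)).$$

*(ii) There is $c=c(p_0)>0$ such that, for product form and $D\le c\log N$, whp $\mathcal L_{\tilde G}$ is unbounded.*

In particular, if $K_0\in\mathcal K$, then on the event in (i) every fit scoring at least as well as the truth has $\mathcal R(\hat K)\le8\eta$. No prior, separation condition or floor on the fitted noise variance is needed.

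## 3 Application of the criteria

Ling et al. [2021] estimate the probabilities by a scaled outer product, so Corollary 1 covers their plug-in matrix. Their fashion MNIST experiment has $N=1000$ and $D=784$, with observation probabilities at most $0.72$. If $\rho\ge0.1$ and $R\le10^{26}$, the right side of (2) is at most $204$, whereas $N-D=216$. Every dataset of that shape meeting these two mild conditions therefore has an unbounded objective for every smooth kernel. We have not rerun the experiment.

Unboundedness has a statistical cost. Sublevel sets of $\mathcal R$ are compact in the positive definite cone, so $\mathcal R(K_n)\to\infty$ whenever $\mathcal L_{\tilde G}(K_n)\to-\infty$. A local optimiser, or one that constrains $b$, may still return a useful embedding, but its success cannot be explained by global minimisation over $\mathcal K$.

## 4 Conclusion

Under (A), the bias-corrected GPLVM with a smooth kernel needs order $N$ features for product-form probabilities and order $N^2$ in the worst case. With a half-integer Matérn kernel, the worst-case requirement lies between orders $\log N$ and $\log^3N$. We have not closed this last gap; removing the logarithm from Proposition 6 would do so. Our positive results concern boundedness and the fitted covariance. They do not assert that the infimum is attained or that the latent coordinates are recovered.

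## 5 Supplementary Material

Constants $C$ may change from line to line and depend only on the fixed parameters of the statement being proved.

### 5.1 Preliminary estimates

Assume (A). Since $\mathbb E[\tilde y_{is}^2\tilde y_{js}^2]\le3$, we have, as in Ling et al. [2021],
$$\mathbb E\tilde G=K_0,\qquad\operatorname{Var}(\tilde G_{ij})\le3/(p_0^2D).\tag{3}$$
Each $\tilde G_{ij}$ is a sum of $D$ independent terms with sub-exponential norm at most $C/D$. For $D\ge\log N$, Bernstein's inequality and a union bound give, with probability at least $1-1/N$,
$$\max_{i,j}|\tilde G_{ij}-(K_0)_{ij}|\le C\sqrt{\log N/D}.\tag{4}$$
The variables $h_{is}/p_{is}-1$ are independent, centred and bounded. Conditioning on $\tilde y_{:,s}$ therefore gives, for every $v\in\mathbb R^N$,
$$\mathbb E\Big[\sum_iv_i\tilde y_{is}\Big(\frac{h_{is}}{p_{is}}-1\Big)\Big]^4\le C\,\mathbb E\Big[\sum_iv_i^2\tilde y_{is}^2\Big]^2\le C|v|^4.\tag{5}$$

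Call row $i$ *regular* if $\tilde G_{ii}\in[1/2,2]$. By (3) and Chebyshev's inequality, the expected number of irregular rows is at most $CN/D$. Under product form, $\rho_i\in[p_0,1-p_0]$ and $\tilde G_{ii}=(1-\rho_i)|z_i|^2$, so regular rows satisfy
$$1/2\le|z_i|^2\le2/p_0.\tag{6}$$

### 5.2 Proof for Proposition 1

We first recall the flat limit [Driscoll and Fornberg, 2002, Barthelmé and Usevich, 2021], with a short derivation. Take distinct reals $t_1,\dots,t_N$, placed on a line in $\mathbb R^d$, and let $K_\epsilon=[\kappa(\epsilon|t_i-t_j|)]$. Let $B$ be the invertible triangular matrix whose $k$-th row computes the divided difference on $t_1,\dots,t_k$. Its last row is $\beta^T$, where
$$\beta_i=\prod_{j\ne i}(t_i-t_j)^{-1}.$$

Put $\Lambda=\operatorname{diag}(\epsilon^{-(k-1)})$ and $\Gamma_\epsilon=\Lambda BK_\epsilon B^T\Lambda$. Let $\mu$ be the spectral measure, which has all moments because $\kappa$ is smooth. Then $\Gamma_\epsilon$ is the Gram matrix in $L^2(\mu)$ of the rescaled divided differences of $t\mapsto e^{\mathrm i\epsilon t\omega}$. The $k$-th of these tends to $(\mathrm i\omega)^{k-1}/(k-1)!$ and is bounded by the modulus of that limit.

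By dominated convergence $\Gamma_\epsilon\to\Gamma$, and $\Gamma\succ0$ because $\mu$ has a density. Hence
$$\epsilon^{2(N-1)}K_\epsilon^{-1}=\epsilon^{2(N-1)}B^T\Lambda\Gamma_\epsilon^{-1}\Lambda B\longrightarrow(\Gamma^{-1})_{NN}\,\beta\beta^T.\tag{7}$$

We now choose the $t_i$. Give each pair of $v$, and each zero entry, its own base location on the line. Consider a pair $v_i=-v_j\neq0$ with base location $\tau$. Let $\Pi\ne0$ be the product of $\tau-\tau'$ over the base locations $\tau'$ of the other $N-2$ indices, and set
$$t_j=\tau,\qquad t_i=\tau+\frac{\theta}{v_i\Pi}.$$
Leave the zero entries at their base locations. As $\theta\downarrow0$, we get $\theta\beta_i\to v_i$ and $\theta\beta_j\to-v_i$, while $\beta$ stays bounded on the zero entries. Thus $\theta\beta\to v$.

Fix $\theta$ so small that $\beta^TS\beta<0$. By (7), $\operatorname{tr}(K_\epsilon^{-1}S)<0$ for small $\epsilon$. The inequality persists for $K_\epsilon+bI\in\mathcal K$ with small $b>0$. ∎

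### 5.3 Proof for Proposition 2

Put $\tau=(\sum_iw_i)^{-1/2}$ and $t_l=\tau((1+\delta)^l-1)$ for $0\le l\le L$. For $1\le l\le L$, let $\psi_l$ be the odd continuous function that is $0$ on $[0,t_{l-1}]$, linear on $[t_{l-1},t_l]$, and $1$ on $[t_l,\infty)$.

By the Borsuk–Ulam theorem, an odd continuous map from a sphere of dimension at least $L$ to $\mathbb R^L$ has a zero. The subspace therefore contains $v$ with
$$\sum_iw_iv_i^2=1,\qquad\sum_i\psi_l(v_i)=0\quad(1\le l\le L).\tag{8}$$
Note that $|v_i|\le\tau\sqrt R\le t_L$.

We round $v$ to the grid $\{\pm t_l\}$. Let $I_l=\{i:t_{l-1}<|v_i|<t_l\}$. For $i\in I_l$, write $v_i=\underline v_i+\theta_i(t_l-t_{l-1})$, where $\underline v_i$ is the grid point just below $v_i$. Then $\psi_l(v_i)\in\{\theta_i,\theta_i-1\}$ for $i\in I_l$, and $\psi_l(v_i)$ is an integer for $i\notin I_l$. By (8), $\sum_{i\in I_l}\theta_i$ is an integer.

For numbers in $[0,1]$ with integer sum, there exist Bernoulli variables $X_i$ with these means, a constant sum and non-positive pairwise covariances [Srinivasan, 2001]. Choose such variables independently for each $I_l$, and set $\xi_i=\underline v_i+X_i(t_l-t_{l-1})$. Set $\xi_i=v_i$ for entries already on the grid. Then $\mathbb E\xi=v$.

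Rounding within $I_l$ preserves $\sum_i\psi_l$ and changes no value of $\psi_{l'}$ for $l'\ne l$. Hence, for every $l$,
$$\#\{i:\xi_i\ge t_l\}-\#\{i:\xi_i\le-t_l\}=\sum_i\psi_l(\xi_i)=0,$$
so $\xi$ is always paired.

The covariance matrix $V$ of $\xi$ has zero row sums and non-positive off-diagonal entries. Since $t_l-t_{l-1}=\delta(t_{l-1}+\tau)$, we also have $V_{ii}\le\delta^2(|v_i|+\tau)^2/4\le\delta^2(v_i^2+\tau^2)/2$. Therefore
$$\operatorname{tr}(SV)=\sum_{i<j}|V_{ij}|(S_{ii}+S_{jj}-2S_{ij})\le\sum_iw_iV_{ii}\le\delta^2.$$
It follows that $\mathbb E[\xi^TS\xi]=v^TSv+\operatorname{tr}(SV)<0$, so some realisation of $\xi$ works. ∎

### 5.4 Proof for Proposition 3

We have
$$p\tilde G=\frac G{Dp}-(1-p)\operatorname{diag}(\tilde G_{ii}),$$
and $\operatorname{diag}(\tilde G_{ii})-I\to0$ in operator norm, in probability, by (4). The entries $y_{is}/\sqrt p$ are i.i.d. with mean zero, unit variance and finite fourth moment. Hence the least eigenvalue of $G/(Dp)$ tends to $(1-\sqrt\gamma)^2$ [Bai and Yin, 1993]. Every neighbourhood of this limit contains an asymptotically positive fraction of the eigenvalues [Marčenko and Pastur, 1967].

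The same two statements hold for $\tilde G$, with limit $\lambda=((1-\sqrt\gamma)^2-(1-p))/p$. If $\lambda>0$, then $\tilde G\succ0$ whp.

If $\lambda<0$, then whp order $N$ eigenvalues lie below $\lambda/2$. By (4), the weights $w_i=2$ are admissible in Proposition 2 whp. Take $\delta^2=|\lambda|/8$, so that $L=O(\log N)$. Propositions 2 and 1 give unboundedness. ∎

### 5.5 Proof for Corollary 1

By (1), for $i\ne j$,
$$\tilde G_{ii}+\tilde G_{jj}-2\tilde G_{ij}=|z_i-z_j|^2-\rho_i|z_i|^2-\rho_j|z_j|^2.\tag{9}$$
The weights $w_i=2|z_i|^2$ are therefore admissible. On $\ker Z^T$, which has dimension at least $N-D$, we have $v^T\tilde Gv\le-\frac\rho2\sum_iw_iv_i^2$. Apply Proposition 2 with $\delta=\sqrt\rho/2$, and then Proposition 1. ∎

### 5.6 Proof for Proposition 4

*Unboundedness.* By Markov's inequality, more than $(N-D)/2$ rows are irregular with probability $O(1/D+1/(N-D))=o(1)$. Otherwise at least $D+(N-D)/2$ rows are regular. For these rows, $\rho\ge p_0$, and $R\le4N/p_0$ by (6). The right side of (2) is then $O(\log N)$. For large $C$, Corollary 1 gives a negative paired vector on the regular rows. Extend it by zeros and apply Proposition 1.

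*Boundedness.* Write (1) as $\tilde G=ZZ^T-\Delta$, where $\Delta_{ii}=\rho_i\tilde G_{ii}/(1-\rho_i)$. Then $0\preceq\mathbb E\Delta\preceq I/p_0$, and $\|\Delta-\mathbb E\Delta\|\to0$ in probability by (4). Put $\Sigma=\mathbb E[ZZ^T]=K_0+\mathbb E\Delta$. We bound $ZZ^T$ from below by truncation, in the manner of Koltchinskii and Mendelson [2015].

Let $\zeta_s=\sqrt D\,Z_{:,s}$. Its entries are $(\sqrt Dg_s/|g|)\,\tilde y_{is}h_{is}/p_{is}$, and the prefactor is at most $1/p_0$. If $v^T\Sigma v=1$, then $v^TK_0v\le1$ and $|v|\le1/\sigma$, so (5) gives $\mathbb E(v^T\zeta_s)^4\le C$. With $\phi(t)=\min(t^2,T^2)$, it follows that
$$\frac1D\sum_s\mathbb E\,\phi(v^T\zeta_s)\ge1-C/T^2.$$
The function $\phi$ is $2T$-Lipschitz, and $D^{-1}\sum_s\mathbb E|\Sigma^{-1/2}\zeta_s|^2=N$. Symmetrisation and the contraction inequality give
$$\mathbb E\sup_{v^T\Sigma v=1}\frac1D\sum_s\big[\mathbb E\phi(v^T\zeta_s)-\phi(v^T\zeta_s)\big]\le4T\sqrt{N/D}.$$
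By the bounded differences inequality, the supremum is within $O_P(T^2/\sqrt D)$ of its mean.

Put $\epsilon=p_0\sigma^2/4$. Choosing $T$ and then $D/N$ large enough gives $ZZ^T\succeq(1-\epsilon)\Sigma$ whp. Consequently, whp,
$$\tilde G\succeq\big((1-\epsilon)\sigma^2-\epsilon/p_0-o(1)\big)I\succ0.\qquad∎$$

### 5.7 Proof for Proposition 5

(i) By (3), $\mathbb E\|\tilde G-K_0\|_F^2\le3N^2/(p_0^2D)$. Also $\tilde G\succ0$ whenever $\|\tilde G-K_0\|_F<\sigma^2$. Apply Markov's inequality.

(ii) Let $n=N/3$, $m_k=\mathbf 1_{B_k}/n$ and $v_k=m_k-m_0$. The vectors $v_{\pm1}$ are paired. Averaging over the latent points gives $\mathbb EK_0=\mu\mathbf 1\mathbf 1^T+(1-\mu)I$ for a constant $\mu>0$. Hence $\mathbb E[v_k^TK_0v_k]\le2/n$. By the law of large numbers for U-statistics, $\tau:=m_0^TK_0m_0\to\mu$ in probability.

It therefore suffices to argue conditionally on latent points for which $v_k^TK_0v_k\le A/N$ and $\tau\ge\mu/2$, where $A$ is an arbitrary constant.

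Write $q_{ks}$ for the probability in batch $k$. Put $f_s=m_0^T\tilde y_{:,s}\sim\mathcal N(0,\tau)$ and $U_{ks}=m_k^Ty_{:,s}/q_{ks}$. Then
$$U_{ks}-f_s=v_k^T\tilde y_{:,s}+\frac1n\sum_{i\in B_k}\tilde y_{is}\Big(\frac{h_{is}}{q_{ks}}-1\Big)$$
has $L^4$ norm $O(N^{-1/2})$, by (5). Thus $U_{ks}U_{ls}-f_s^2$ has $L^2$ norm $O(N^{-1/2})$.

With $\omega_s^{kl}=q_{ks}q_{ls}/\sum_tq_{kt}q_{lt}$, the definition of $\tilde G$ gives
$$m_k^T\tilde Gm_l=\sum_s\omega_s^{kl}U_{ks}U_{ls}+r_{kl}.$$
Here $r_{kl}=0$ for $k\ne l$. The term $r_{kk}$ is a bounded multiple of $n^{-2}\sum_{i\in B_k}\tilde G_{ii}$, so it has $L^2$ norm $O(1/N)$. For $k=\pm1$,
$$D\omega_s^{00}=1,\qquad D\omega_s^{k0}=1+\tfrac k2(-1)^s,\qquad D\omega_s^{kk}=1+\tfrac{4k}5(-1)^s.$$
Consequently,
$$v_k^T\tilde Gv_k=-\frac{k\tau}{5\sqrt D}\,T_D+E_k,\qquad T_D=\frac1{\sqrt D}\sum_s(-1)^s\frac{f_s^2}\tau .$$

Independence over $s$ shows that $E_k$ has standard deviation $O((ND)^{-1/2}+N^{-1})$. Since $\mathbb ET_D=0$ and $\tilde G$ is unbiased, $\mathbb EE_k=v_k^TK_0v_k=O(1/N)$. Thus $D=o(N^2)$ implies $\sqrt DE_k\to0$ in probability, and
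$$\min_{k=\pm1}\sqrt D\,v_k^T\tilde Gv_k=-\tau|T_D|/5+o_P(1).$$
By the central limit theorem $T_D$ tends in distribution to $\mathcal N(0,2)$, so this minimum is negative whp. Apply Proposition 1. ∎

### 5.8 Proof for Proposition 6

**Setting.** By embedding $\mathbb R^d$ in $\mathbb R^{d+1}$ if necessary, assume that $d$ is odd, so $m=\nu+d/2$ is an integer. Since $b>0$, continuity allows us to assume that the $x_i$ are distinct.

The Matérn spectral density is proportional to $(1+|\omega|^2)^{-m}$, and both claims are invariant under scaling $K$. We may therefore take $a\kappa$ to be the reproducing kernel of $H^m(\mathbb R^d)$ with squared norm $\sum_{|\alpha|\le m}\lambda_\alpha\int(\partial^\alpha f)^2$. The coefficients $\lambda_\alpha>0$ are defined by $(1+|\omega|^2)^m=\sum_\alpha\lambda_\alpha\omega^{2\alpha}$.

Let $\mathcal H=H^m(\mathbb R^d)\oplus\mathbb R^N$. For $u=(f,e)\in\mathcal H$, define its *values* and its *energy measure* by
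$$u[i]=f(x_i)+\sqrt b\,e_i,\qquad\mathcal E_u(U)=\sum_\alpha\lambda_\alpha\int_U(\partial^\alpha f)^2+\sum_{x_i\in U}e_i^2.$$
We say that $u$ is supported in $U$ if $\mathcal E_u(U^c)=0$. For a smooth cutoff $\chi$, put $\chi u=(\chi f,(\chi(x_i)e_i)_i)$, so that $(\chi u)[i]=\chi(x_i)u[i]$.

The value functionals have Gram matrix $K$. Hence $v^TQv$ is the least squared norm of an element with values $v$. The minimiser is linear in $v$ and orthogonal to every element whose values all vanish. Let $u_i$ be the minimiser for the $i$-th coordinate vector, rescaled to unit norm. Then
$$\langle u_i,u_j\rangle=\bar Q_{ij}:=Q_{ij}/\sqrt{Q_{ii}Q_{jj}}.$$

**Step 1: a cutoff bound.** Fix a smooth $\varphi$ with $\varphi(0)=1$, supported in the ball of radius $1/2$. Let $x'\neq x_*$, $r=|x'-x_*|$ and $\chi=\varphi((\cdot-x')/r)$. We claim that there is $C_1\ge1$ such that
$$\partial^\alpha f(x_*)=0\ \text{ for all }|\alpha|<\nu\quad\Longrightarrow\quad\|\chi u\|\le C_1\|u\|.\tag{10}$$

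For $r\ge1$ this follows from Leibniz's rule. Let $r<1$ and $B=B(x',r)$. The Sobolev embedding $H^m\subset C^{\nu-1/2,\,1/2}$ and Taylor's formula give $|f(x)|\le C\|u\||x-x_*|^\nu$. Hence $\|f\|_{L^2(B)}\le Cr^m\|u\|$. For $j\le m$, the interpolation inequality on $B$ gives
$$\|\nabla^jf\|_{L^2(B)}\le C\big(r^{-j}\|f\|_{L^2(B)}+r^{m-j}\|\nabla^mf\|_{L^2(B)}\big)\le Cr^{m-j}\|u\|.$$
Since $|\nabla^l\chi|\le Cr^{-l}$, Leibniz's rule proves (10).

**Step 2: $\|\bar Q\|\le C$.** Let $M$ be the number of multi-indices with $|\alpha|<\nu$, and put $C_2=(M+1)C_1$. Let $\ell_i\in[0,\infty]$ be the least radius for which some $u_i'\in\mathcal H$

- has the same values as $u_i$,
- has norm at most $C_2$, and
- is supported in the closed ball $\bar B(x_i,\ell_i)$.

The least radius exists: the feasible sets are nested and weakly compact, and $u_i$ is feasible for radius $\infty$.

We show that these balls have bounded overlap. Any finite subset of $\mathbb R^d$ can be split into at most $c_d$ pieces, each having at most one eighth of its diameter. Suppose that a point $x$ lies in $n_0=2c_d^{M+1}$ of the balls, and let $P_1$ be the set of their centres. Repeatedly keeping the largest piece gives $P_1\supset\dots\supset P_{M+2}$, with diameters $0<\Delta_{l+1}\le\Delta_l/8$.

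Fix $x_*\in P_{M+2}$. For each $l$, choose $x_{i_l}\in P_l$ with $r_l:=|x_{i_l}-x_*|\in[\Delta_l/2,\Delta_l]$. Then $r_{l+1}\le r_l/4$, so the $M+2$ balls $\bar B(x_{i_l},r_l/2)$ are disjoint. Keep $M+1$ of them that do not contain $x$.

The hypothesis of (10) consists of $M$ linear conditions. Some non-trivial combination $u=\sum_l\gamma_lu_{i_l}$ over the kept indices therefore satisfies it. Normalise so that $\gamma_j=1=\max_l|\gamma_l|$ for some $j$.

Let $\chi$ be the cutoff of Step 1 centred at $x_{i_j}$. It vanishes at the other kept centres, so $\chi u$ has the same values as $u_{i_j}$. By (10), $\|\chi u\|\le C_2$. Hence $\ell_{i_j}\le r_j/2<|x-x_{i_j}|$, which contradicts $x\in\bar B(x_{i_j},\ell_{i_j})$.

Every point thus lies in fewer than $n_0$ of the balls. Minimality and the pointwise Cauchy–Schwarz inequality give, for all $\gamma\in\mathbb R^N$,
$$\gamma^T\bar Q\gamma=\Big\|\sum_i\gamma_iu_i\Big\|^2\le\Big\|\sum_i\gamma_iu_i'\Big\|^2\le n_0C_2^2|\gamma|^2.$$
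This proves the first claim.

**Step 3: separated blocks.** This step adapts the Caccioppoli argument of Bebendorf and Hackbusch [2003]. Fix any $x_*$ and $r>0$. Put $U_l=x_*+[-lr,lr)^d$ and $n=d+1$. Let $A=\{i:x_i\in U_1\}$ and $B=\{j:x_j\notin U_{2n+1}\}$. We claim that
$$\|\bar Q_{AB}\|_F\le C.\tag{11}$$

For an integer $J\ge1$, tile $U_{2n+1}$ by cubes of side $r/J$. Let $\mathcal H_J$ consist of those $u$ for which every $\partial^\alpha f$ with $|\alpha|<m$ has mean zero on every tile. Its codimension is at most $C_3J^d$, for an integer constant $C_3$. For $u\in\mathcal H_J$ and a shell $T=U_{l+1}\setminus U_l$ with $1\le l\le2n$, Poincaré's inequality on the tiles gives
$$\|\nabla^jf\|_{L^2(T)}\le C(r/J)^{k-j}\|\nabla^kf\|_{L^2(T)}\qquad(j<k\le m).$$

Let $0\le\chi_l\le1$ be smooth, equal to $0$ on $U_l$ and to $1$ off $U_{l+1}$, with $|\nabla^j\chi_l|\le Cr^{-j}$. Take $\chi=\chi_l$ or $\chi=1-\chi_l$, and expand $\langle u,\chi u\rangle$ by Leibniz's rule. The terms in which $\chi$ is differentiated are supported in $T$, so
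$$\Big|\langle u,\chi u\rangle-\int\chi\,d\mathcal E_u\Big|\le C\sum_{j<k\le m}r^{j-k}\|\nabla^jf\|_{L^2(T)}\|\nabla^kf\|_{L^2(T)}\le\frac CJ\mathcal E_u(T).\tag{12}$$

Let $u\in\mathcal H_J\cap\operatorname{span}\{u_i:i\in A\}$. All values of $\chi_lu$ vanish, so $\langle u,\chi_lu\rangle=0$. By (12), $\mathcal E_u(U_{l+1}^c)\le(C/J)\,\mathcal E_u(U_l^c)$. Iterating over $l=1,\dots,n$ gives
$$\mathcal E_u(U_{n+1}^c)\le CJ^{-n}\|u\|^2.$$
For $\tilde u\in\mathcal H_J\cap\operatorname{span}\{u_j:j\in B\}$, the same argument with $1-\chi_l$ and $l=2n,\dots,n+1$ gives
$$\mathcal E_{\tilde u}(U_{n+1})\le CJ^{-n}\|\tilde u\|^2.$$
Splitting the inner product over $U_{n+1}$ and its complement yields $|\langle u,\tilde u\rangle|\le CJ^{-n/2}\|u\|\|\tilde u\|$.

By Step 2, the bilinear form of $\bar Q_{AB}$ therefore has norm at most $CJ^{-n/2}$ on a pair of subspaces of codimension at most $C_3J^d$. Its singular values of index greater than $2C_3J^d$ are thus at most $CJ^{-n/2}$. All its singular values are at most $C$, again by Step 2. Hence
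$$\|\bar Q_{AB}\|_F^2\le C+C\sum_{J\ge1}J^{d-1-n}\le C,$$
which is (11).

Write $W(P)=\sum_{i\in P}Q_{ii}$. For any index set $P$, (11) and the Cauchy–Schwarz inequality give $\sum_{i\in A\cap P,\,j\in B\cap P}|Q_{ij}|\le CW(P)$. A half-open cube $U$ of side $\ell$ splits into boundedly many cubes of side $2r$ with $(2n+2)r\le\ell/(4d)$. Applying the last bound to each of them gives
$$\sum_{\substack{i,j\in P:\ x_i\in U,\\ |x_i-x_j|_\infty>\ell/(4d)}}|Q_{ij}|\le CW(P).\tag{13}$$

**Step 4: summation.** We use a variant of the semi-separated pair decomposition [Varadarajan, 1998]. Take a nested dyadic grid whose largest cubes have side at least $4d$ times the diameter of the point set, and shift it uniformly at random.

For $i\ne j$, let $\ell_{ij}$ be the power of two in $[\,2d|x_i-x_j|_\infty,\ 4d|x_i-x_j|_\infty)$. Call the pair *good* if both points lie in one grid cube of side $\ell_{ij}$. By a union bound over coordinates, each pair is good with probability at least $1/2$. Fix a shift for which the good pairs carry at least half of $\sum_{i\ne j}|Q_{ij}|$.

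Given an index set $P$ with $|P|\ge2$, start from the top-level cube containing most of its points, which holds at least $2^{-d}|P|$ of them. Pass to the fullest child for as long as the current cube holds more than $|P|/2$. The process ends at a cube $U$ holding between $2^{-d-1}|P|$ and $|P|/2$ of the points.

If $U$ separates a good pair, its side is less than $\ell_{ij}<4d|x_i-x_j|_\infty$. By (13), the good pairs of $P$ separated by $U$ contribute at most $CW(P)$.

Start with $P=\{1,\dots,N\}$, and recurse on the parts inside and outside $U$. All pairs are separated within $C\log N$ rounds. The sets in each round are disjoint, so each round contributes at most $C\operatorname{tr}Q$. Adding the diagonal proves the second claim. ∎

### 5.9 Proof for Proposition 7

(i) Take $C\ge1$, so that $\eta\le1/4$ implies $D\ge\log N$, and work on the event (4). For every $K\in\mathcal K$ with $Q=K^{-1}$, Proposition 6 and $\sigma^2\operatorname{tr}Q\le\operatorname{tr}(QK_0)$ give
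$$|\mathcal L_{\tilde G}(K)-\mathcal L_{K_0}(K)|\le\max_{i,j}|\tilde G_{ij}-(K_0)_{ij}|\sum_{i,j}|Q_{ij}|\le\eta\operatorname{tr}(QK_0).\tag{14}$$
Hence $\mathcal L_{\tilde G}\ge\mathcal L_{(1-\eta)K_0}$, which is bounded below.

Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $QK_0$. Then
$$N\mathcal R(K)=\sum_i(\lambda_i-\log\lambda_i-1)=\mathcal L_{K_0}(K)-\log|K_0|-N.$$
Since $2\log\lambda\le\lambda$, we have $\operatorname{tr}(QK_0)\le2N(1+\mathcal R(K))$. Applying (14) to both $\hat K$ and $K$ gives
$$(1-2\eta)(1+\mathcal R(\hat K))\le(1+2\eta)(1+\mathcal R(K)).$$
The claim follows because $(1+2\eta)/(1-2\eta)\le1+8\eta$ for $\eta\le1/4$.

(ii) Whp at least $N/2$ rows are regular. By (6), their vectors $z_i$ lie in a ball of radius $\sqrt{2/p_0}$ in $\mathbb R^D$. By volume comparison, this ball contains at most $(1+2\sqrt2/p_0)^D$ points at mutual distance at least $\sqrt{p_0}$.

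For $D\le c\log N$ with $c$ small, two regular rows therefore satisfy $|z_i-z_j|^2<p_0$. Let $v$ have entry $1$ at $i$, entry $-1$ at $j$, and zeros elsewhere. By (6) and (9), $v^T\tilde Gv<0$.

Choose latent points that are distinct except for $x_i=x_j$. The Matérn kernel is strictly positive definite, so the null space of the resulting kernel matrix $F$ is spanned by $v$. Hence $b(F+bI)^{-1}\to vv^T/2$ as $b\downarrow0$. For small $b$ we get $\operatorname{tr}((F+bI)^{-1}\tilde G)<0$, and $\mathcal L_{\tilde G}$ is unbounded. ∎
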